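# Exact Minimax Predictive Uncertainty in Bayesian Gaussian Random Features under Input-Dependent Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian regression on $N$ Gaussian features from $n$ samples, with $N/n\to\gamma\in(0,\infty)$. The prior is $\epsilon$-contaminated. Each label is replaced, with probability $\eta<1/2$, by a draw from a law that may depend arbitrarily on the input and on the true weights. We determine the exact limit of the minimax risk over all estimators, and of the best worst-case coverage over all predictive regions of a given length. Both are expressed through one dimension-free variational problem. The reason is structural: arbitrary contamination is asymptotically no more harmful than contamination depending on finitely many hidden linear indices. The formula shows that the worst-case error becomes infinite at $N=(1-\eta)n$, and that it is asymptotic to $\pi\tau^2\eta^2/\{4(1-\eta)^2\log(1/\gamma)\}$ as $\gamma\to0$, where $\tau^2$ is the noise variance. It also gives the exact signal-to-noise ratio, $\eta^2/(1-2\eta)$, below which the data are useless to a wide model.

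## 1 Introduction

Random feature (RF) regression (Rahimi and Recht, 2007) is one of the few learning models whose error is known exactly when the numbers of parameters and samples are comparable (Mei and Montanari, 2022). Under a Gaussian prior and likelihood, so is its posterior predictive variance (Baek et al., 2023).

Caprio et al. (2026) asked how such conclusions change when the prior and likelihood are replaced by the contamination sets of Huber (1964). They argue that the effect resembles a direct contamination of the predictive distribution and leaves the interpolation peak in place. Their results bound the lower predictive density from above and the upper one from below. Bounds in these directions do not certify the coverage of a region, and they leave the following question open:

*How much predictive uncertainty is necessary, and how much is sufficient, when both the prior and the likelihood are contaminated?*

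**Our approach: minimax analysis over the credal sets.** We judge a procedure by its worst average performance over the two sets, which is the $\Gamma$-minimax criterion (Berger, 1985). The contaminating label law may vary with the input in any measurable way. This allows for heavy tails, outliers with input-dependent scale, and corruption designed to imitate another regression function.

Three lines of work are closest to ours. For contamination independent of the input, Donoho and Montanari (2015) computed the proportional-limit minimax variance within the family of Huber's M-estimators. For our likelihood set, Diakonikolas et al. (2026) proved that the minimax squared error has order $\tau^2\{\gamma+\eta^2/\log(e+\eta^2/\gamma)\}$, up to unspecified constants and for small $\gamma$ and $\eta$. Exact Bayes formulas are available when the likelihood is *known* and depends on one or several linear indices (Barbier et al., 2019; Aubin et al., 2018). Our results are exact and concern all estimators. They hold for every $\gamma>0$ and $\eta<1/2$, with a likelihood that is an unknown function of all $N$ features.

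**Contributions.**

- We find the exact minimax risk and show that multi-index contaminations are asymptotically least favorable (Theorem 2).
- We find the shortest predictive regions with a prescribed lower coverage (Theorem 3).
- We prove that the Bayes error of a suitable multi-index model can be attained without knowing the label law (Proposition 5).
- We derive the breakdown threshold, the sharp constant in the rate of Diakonikolas et al., and a threshold for learning in wide models (Theorem 8).

**Organization.** Section 2 describes the model and Section 3 states the main results. Section 4 presents the reduction behind them, and Section 5 evaluates the formula. Section 6 concludes. All proofs are in the appendix.

## 2 Random Feature (RF) Model

The feature vectors are independent $\mathcal N(0,\Omega)$, with $\Omega$ known and invertible. This includes the Gaussian equivalent of a centered RF map with weights $\Theta\in\mathbb R^{N\times d}$, where $\Omega=\mu_1^2\Theta\Theta^\top/d+\mu_\star^2I$ (Mei and Montanari, 2022). We whiten the features, so that $z_i\sim\mathcal N(0,I_N)$. The excess test error of an estimate $\hat a$ of the weights $a$ is then $|\hat a-a|^2$.

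Fix $\rho,\tau>0$, $\epsilon\in[0,1]$ and $\eta\in[0,1/2)$. The prior credal set is
$$\mathcal P_\epsilon=\{(1-\epsilon)\,\mathcal N(0,\rho I_N/N)+\epsilon\,\Pi:\ \Pi\text{ a probability measure on }\mathbb R^N\}.$$
Given $a$, the data $\mathcal D=(z_i,y_i)_{i\le n}$ are i.i.d., with
$$y\mid z,a\ \sim\ (1-\eta)\,\mathcal N(z\cdot a,\tau^2)+\eta\,S(\cdot\mid z,a),\tag{1}$$
where $S$ is an arbitrary Markov kernel. Both $\Pi$ and $S$ may depend on $N$. Procedures may be randomized, and all limits are taken with $N/n\to\gamma\in(0,\infty)$.

**Remark 1 (Scope).** We contaminate each label separately, as in the experiments of Caprio et al. (2026). Their theorems contaminate the joint law of the labels and use a conditional updating rule. Our baseline prior is isotropic after whitening. We do not claim universality for non-Gaussian features.

## 3 The Exact Robust Risk

A *$k$-index channel* $P$ generates a label $Y\sim P(\cdot\mid G)$ from $G\sim\mathcal N(0,I_k)$, with finite mutual information $I(G;Y)$. For $0\preceq\Sigma\preceq I_k$, write $G$ as the sum of $M_\Sigma\sim\mathcal N(0,I-\Sigma)$ and an independent $\mathcal N(0,\Sigma)$ vector. Define
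$$\varphi_P(\Sigma)=I(G;Y\mid M_\Sigma),\qquad D(\Sigma)=\tfrac12(\operatorname{tr}\Sigma-k-\log\det\Sigma),\qquad \Psi_P=\gamma^{-1}\varphi_P+D.$$
The function $\varphi_P$ is continuous, by (T3) in the appendix. So the minimizers of $\Psi_P$ form a nonempty compact set. Let $e(P)$ be the smallest value of $\Sigma_{11}$ on this set.

**Definition 1 (Robust Variances).** A real-valued channel is *$\rho$-admissible* if $P(\cdot\mid g)\ge(1-\eta)\,\mathcal N(\sqrt\rho\,g_1,\tau^2)$ for all $g$. Set
$$V_\rho=\rho\,\sup\{e(P):\ k\ge1,\ P\text{ a }\rho\text{-admissible }k\text{-index channel}\},\qquad V_\infty=\sup_{\rho>0}V_\rho .$$

The first index carries the signal, and the others are seen only by the contamination. When $\eta=0$, $V_\rho$ solves $v/(\tau^2+v)=\gamma(1-v/\rho)$, which is the error of Bayesian ridge regression.

**Theorem 2 (Exact Minimax Risk).** *For every $\gamma>0$ and every continuous nondecreasing $L:[0,\infty]\to\mathbb R$,*
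$$\lim\ \inf_{\hat a}\ \sup_{\mathcal P_\epsilon,\,S}\ \mathbb E\,L(|\hat a-a|^2)=(1-\epsilon)\,L(V_\rho)+\epsilon\,L(V_\infty).$$
*One sequence of estimators attains the limit for all $\epsilon$ and $L$.*

Taking $\epsilon=1$ shows that $V_\infty$ is the exact minimax squared error, in probability, for the model of Diakonikolas et al. (2026).

### 3.1 The Shortest Imprecise Highest Density Region

Let a test pair $(\tilde z,\tilde y)$ follow (1) with its own kernel $\tilde S$. The *lower coverage* of a region $\mathcal C(\mathcal D,\tilde z)\subset\mathbb R$ is the infimum of $\mathbb P(\tilde y\in\mathcal C)$ over $\mathcal P_\epsilon$, $S$ and $\tilde S$. The shortest region with a given lower coverage is the minimax counterpart of an Imprecise Highest Density Region. With $\Phi$ the standard normal distribution function, put
$$c_w(v)=2\Phi\big(w/\sqrt{\tau^2+v}\big)-1,\qquad c_w(\infty)=0.$$

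**Theorem 3 (Optimal Predictive Regions).** *Fix $w>0$. The best lower coverage among regions whose Lebesgue measure never exceeds $2w$ converges to*
$$(1-\eta)\big\{(1-\epsilon)\,c_w(V_\rho)+\epsilon\,c_w(V_\infty)\big\}.$$
*It is attained by the intervals $\tilde z\cdot\hat a\pm w$, with $\hat a$ as in Theorem 2.*

So contamination does act directly on the predictive distribution, once the variances are corrected. For $\epsilon=0$ and target coverage $1-\alpha<1-\eta$, the optimal region is a Gaussian interval at level $(1-\alpha)/(1-\eta)$, the level proposed by Caprio et al. Its center is $\hat a$ and its variance is $\tau^2+V_\rho$.

## 4 Reducing Arbitrary Contamination to Finitely Many Indices

A *frame* is an $N\times k$ matrix with orthonormal columns. In the *index model* of a channel $P$, the frame $B$ is uniform and $y_i\sim P(\cdot\mid B^\top z_i)$. For a $k\times k$ matrix $T\succeq0$, let $A_T=\sqrt N\,BT^{1/2}+\Xi$, where $\Xi$ is an independent standard Gaussian matrix.

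**Proposition 4 (Information in Index Models).** *For every channel $P$ and $T\succeq0$,*
$$\tfrac1N\,I(B;\mathcal D,A_T)\ \longrightarrow\ i_P(T):=\min_\Sigma\big\{\Psi_P(\Sigma)+\tfrac12\operatorname{tr}T\Sigma\big\}.$$

This is the replica formula, and we do not claim it as new. Aubin et al. (2018) proved a version for product priors under a technical assumption, and noted that later methods (Reeves, 2020) can avoid that assumption. We prove the version we need by adaptive interpolation (Barbier and Macris, 2019), in the Hamilton–Jacobi form of Mourrat (2021).

The next result is the main step. It assumes no index structure.

**Proposition 5 (Finite-Index Reduction).** *Fix $\gamma,\rho,\tau,\beta,\zeta>0$. There is a procedure, not depending on $\eta$, that returns at most $e^{\beta N}$ vectors and has the following property. Suppose the data are i.i.d. with*
$$\operatorname{law}(y\mid z)\ge(1-\eta)\,\mathcal N(z\cdot a_N,\tau_N^2),\qquad |a_N|^2\to\rho,\quad\tau_N\to\tau .$$
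*Then, with probability tending to one, some returned vector $a'$ satisfies $|a'-a_N|^2\le V_\rho+\zeta$.*

An energy increment argument, as in weak regularity lemmas (Frieze and Kannan, 1999), finds a few directions to which no few further directions add much information about the label. Lindeberg's method (Korada and Montanari, 2011) shows that the posterior of the resulting index model has almost the same free energy on the true data as on its own. A mismatched estimation identity, in the spirit of Verdú (2010), turns this into a bound on its error.

As in list-decodable learning (Charikar et al., 2017), a small fresh sample then selects from the list. The selection uses an idea of Diakonikolas et al. (2026): inputs with a large projection resist label contamination.

**Lemma 6 (Selection).** *For $\zeta\in(0,1)$ there is $c=c(\zeta,\eta)>0$ with the following property. Given at most $e^{cm}$ vectors and $m$ fresh samples from (1), one can choose $\hat a$ among the vectors so that, with probability at least $1-e^{-cm}$,*
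$$(1-\zeta)|\hat a-a|^2\le(1+3\zeta)\min_{a'}|a'-a|^2+2\zeta\tau^2 .$$

Weights of unbounded norm are handled by a sample compression argument (Littlestone and Warmuth, 1986).

**Lemma 7 (Localization).** *If $\gamma<1-\eta$, there are constants $J,R_0$ and a procedure returning at most $J$ vectors, one of which is within $R_0$ of $a$ with probability tending to one, uniformly in $a$ and $S$.*

**Remark 2 (Adaptation and Computation).** At any fixed accuracy, our estimator uses $\eta$ only through an upper bound $\bar\eta<1/2$, with $\bar\eta<1-\gamma$ for the guarantee involving $V_\infty$. It attains the variances belonging to the true $\eta$. Its running time is exponential. Diakonikolas et al. (2026) give evidence that even the optimal rate cannot be achieved in polynomial time.

## 5 Variance and the Interpolation Threshold

**Theorem 8 (Phase Structure).** *Let $0<\eta<1/2$.*

1. *If $\gamma\ge1-\eta$, then $V_\infty=\infty$. Otherwise,*
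$$\frac{\tau^2\gamma}{1-\eta-\gamma}\ \le\ V_\infty\ \le\ \tau^2\,8^{1/(1-\eta-\gamma)} .$$
2. *For every fixed $\rho\in(0,\infty]$,*
$$\lim_{\gamma\to0}\ V_\rho\,\log(1/\gamma)=\frac{\pi\tau^2\eta^2}{4(1-\eta)^2}.$$
3. *If $\rho/\tau^2\le\eta^2/(1-2\eta)$, then $V_\rho=\rho$ for all $\gamma>4(1+\rho/\tau^2)$. If $\rho/\tau^2>\eta^2/(1-2\eta)$, then $V_\rho<\rho$ for all $\gamma$.*

By part 1, prior contamination creates a singularity even for the optimal procedure, and label contamination moves it from $N=n$ to $N=(1-\eta)n$. Part 2 contrasts with input-independent contamination, where the error is $O(\gamma)$. In the first regime of part 3, ignoring the data is asymptotically minimax for $\epsilon=0$, although most labels are clean.

## 6 Conclusion

With Gaussian features, the cost of prior and likelihood contamination is given exactly by $V_\rho$ and $V_\infty$. These two numbers determine both the minimax risk and the shortest valid predictive regions. We do not know whether a bounded number of indices always suffices in Definition 1. Non-Gaussian features and anisotropic baseline priors are also open.

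## Appendix A. Proofs of Our Results

We write $h$ for binary entropy and "w.h.p." for "with probability tending to one". A channel is *smooth* if its alphabet $\mathcal Y$ is finite and the functions $P(y\mid\cdot)$ are bounded away from zero, with bounded derivatives of every order.

### A.1 Four tools

**(T1) Gaussian channels** (Guo et al., 2005; Reeves et al., 2018). Let $B$ be a random frame and $\mathcal D$ any data, jointly independent of $\Xi$. Put $\hat B=\mathbb E[B\mid\mathcal D,A_T]$ and $\Sigma(T)=I-\mathbb E\hat B^\top\hat B$. Let $\Lambda$ be the posterior covariance matrix of the entries of $B$.

The map $T\mapsto N^{-1}I(B;A_T\mid\mathcal D)$ is concave. For $T\succ0$ it is twice continuously differentiable, with gradient $\Sigma(T)/2$. Moreover, $\Sigma$ is nonincreasing and
$$-\tfrac{d}{ds}\operatorname{tr}\Sigma(T+sI)=N\,\mathbb E\|\Lambda\|_F^2.$$
In particular, $\mathbb E\|\Lambda\|_F^2$ has integral at most $k/N$ along any ray $T+sI$.

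**(T2) Error of a possibly misspecified posterior.** Fix a smooth $P$, a frame $U$ and a unit vector $\theta\in\mathbb R^k$, and put $b=U\theta$. Take $O(N)$ independent samples with arbitrary laws on $\mathbb R^N\times\mathcal Y$. Let $A=\sqrt N\,UT^{1/2}+\Xi$ and $X_s=\sqrt N\,sb+W_s$, where $W$ is an independent Brownian motion. Define
$$F_s=\log\int\prod_iP(y_i\mid B^\top z_i)\,\exp\big\{\sqrt N\operatorname{tr}(A^\top BT^{1/2})+\sqrt N\,X_s\cdot B\theta-Ns/2\big\}\,dB,$$
and let $\hat b_s$ be the mean of $B\theta$ under the normalized integrand. Itô's formula gives $dF_s=\sqrt N\,\hat b_s\cdot dX_s-\frac N2|\hat b_s|^2ds$. Therefore
$$\int_0^r|b-\hat b_s|^2ds=r-\frac2N(F_r-F_0)+\frac2{\sqrt N}\int_0^r\hat b_s\cdot dW_s.\tag{2}$$
Each sample changes $F_s$ by $O(1)$. For bounded $s$ and $T$, $F_s$ is $O(\sqrt N)$-Lipschitz in the standardized Gaussian noise. The Efron–Stein and Poincaré inequalities give $\operatorname{Var}F_s=O(N)$. So (2) has variance $O(1/N)$.

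**(T3) Comparing channels.** Call two channels *$\omega$-close* if their functions $\varphi$ differ by at most $\omega$, and their informations $I(B;\mathcal D,A_T)$ always differ by at most $n\omega$.

If $\bar Y$ is a function of $Y$, the two channels are $I(G;Y\mid\bar Y)$-close. Indeed, the functions $\varphi$ differ by $I(G;Y\mid\bar Y,M_\Sigma)\le I(G;Y\mid\bar Y)$. The informations differ by $I(B;(y_i)\mid(\bar y_i,z_i),A_T)$. This is at most the expected divergence from $\prod_i\operatorname{law}(Y\mid\bar Y=\bar y_i)$, which is $nI(G;Y\mid\bar Y)$.

Two channels on a finite $\mathcal Y$ at mean total variation distance at most $p\le1/2$ are $(h(p)+p\log|\mathcal Y|)$-close. To see this, couple their outputs, compare each output with the pair, and use Fano's inequality.

Hence every channel is arbitrarily close to a smooth one: quantize finely, mix with the uniform law, and apply the Ornstein–Uhlenbeck semigroup for a short time. In particular, $\varphi_P$ is a uniform limit of continuous functions.

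**(T4) Guessing a Gaussian shift.** Consider an event depending on a Gaussian vector and on independent randomness. If it has probability $p$, then it has probability at least $p^2e^{-m^2}$ after the mean is shifted by Mahalanobis length $m$. This follows from Cauchy–Schwarz.

### A.2 Proof of Proposition 4

By (T3) we may assume that $P$ is smooth. Write $\varphi=\varphi_P$ and $\delta=n/N$. Let $i_N(t,T)$ be the normalized information from $tN$ samples and $A_T$, interpolated linearly in $t$. Put
$$\Sigma_N=2\nabla_Ti_N,\qquad \Delta_N=|\partial_ti_N-\varphi(\Sigma_N)|.$$

*Step 1: the initial value.* With no samples, the posterior is invariant under rotations fixing the columns of $A=A_T$. So $\hat B$ is the conditional mean of the bounded matrix
$$A(A^\top A)^{-1}A^\top B=N^{-1/2}A(I+T)^{-1}T^{1/2}+o_{\mathbb P}(1).$$
The leading term is a function of $A$, so $\Sigma_N(0,T)\to(I+T)^{-1}$. Integrating, and using the uniform Lipschitz bound, we get locally uniformly
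$$i_N(0,T)\to\tfrac12\log\det(I+T)=\min_\Sigma\{D(\Sigma)+\tfrac12\operatorname{tr}T\Sigma\}.\tag{3}$$
The minimum is attained at $\Sigma=(I+T)^{-1}$.

*Step 2: adding a sample.* We show that, uniformly for bounded $t$ and $T\succeq0$,
$$\int_0^1\Delta_N(t,T+sI)\,ds\to0.\tag{4}$$
Let $j=\lfloor tN\rfloor$. Write $\langle\cdot\rangle$ for the posterior average given $j$ samples and $A_T$, $\Sigma^j(T)$ for the corresponding error matrix, and $\hat Q=\hat B^\top\hat B$. With $H$ denoting entropy,
$$\partial_ti_N=\mathbb EH(\hat p)-H(Y\mid G),\qquad\hat p_y=\langle P(y\mid B^\top z)\rangle,$$
where $z$ is a fresh feature vector. Compare $\hat p$ with $\tilde p_y=\mathbb E_\xi P(y\mid\hat B^\top z+(I-\hat Q)^{1/2}\xi)$, where $\xi$ is standard Gaussian. It satisfies $\mathbb E_zH(\tilde p)-H(Y\mid G)=\varphi(I-\hat Q)$.

Let $\mathcal K(Q)=\mathbb EP(y\mid G)P(y\mid G')$ for jointly Gaussian standard vectors with cross-covariance $Q$. This function is Lipschitz, by Gaussian interpolation. For independent posterior draws $B^1,B^2$,
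$$\mathbb E_z(\hat p_y-\tilde p_y)^2=\big\langle\mathcal K(B^{1\top}B^2)-2\mathcal K(B^{1\top}\hat B)+\mathcal K(\hat Q)\big\rangle\le C\|\Lambda\|_F^{1/2}.\tag{5}$$
By (T1), the expectation of the right side tends to zero when integrated along the segment in (4).

Next we show that $\hat Q$ concentrates. Apply (T2) conditionally on $B$. By rotation invariance, the conditional law of (2) does not depend on $B$. Observing $(A_T,X_s)$ is equivalent to observing $A_{T+s\theta\theta^\top}$. So for $s\le r$,
$$\mathbb E|\hat b_s-\hat b_0|^2\le d_r(T):=\operatorname{tr}\{\Sigma^j(T)-\Sigma^j(T+rI)\}.$$
It follows that $|b-\hat b_0|^2$ is within $C/(r\sqrt N)+8\,d_r(T)^{1/2}$ of its mean in $L^1$. The same holds for its conditional expectation given the observations, which is $1-\theta^\top\hat Q\theta$. The integral of $d_r$ along the segment is at most $kr$. Taking $r=N^{-1/4}$ and polarizing in $\theta$ shows that the integral of $\mathbb E\|\hat Q-\mathbb E\hat Q\|$ tends to zero.

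Finally, $\Sigma^{j+1}\preceq\Sigma_N\preceq\Sigma^j$, and by (T1) the integral of $\operatorname{tr}(\Sigma^j-\Sigma^{j+1})$ is at most $2N^{-1}\log|\mathcal Y|$. This proves (4).

*Step 3: concavity along chains.* Let $p_y(m)=\mathbb E_\xi P(y\mid m+\Sigma^{1/2}\xi)$. Gaussian interpolation gives
$$\nabla\varphi(\Sigma)=\tfrac12\,\mathbb E\sum_y\frac{\nabla p_y\nabla p_y^\top}{p_y}(M_\Sigma)=\tfrac12\,\mathbb E\,uu^\top,\qquad u=\mathbb E[\nabla_G\log P(Y\mid G)\mid Y,M_\Sigma].$$
Thus $\nabla\varphi$ is continuous and positive semidefinite. Increasing $\Sigma$ coarsens the conditioning, so $\nabla\varphi$ is nonincreasing, by Jensen's inequality.

If a random $\Sigma$ takes values in a totally ordered set and has mean $\bar\Sigma$, then
$$\mathbb E\varphi(\Sigma)\le\varphi(\bar\Sigma).\tag{6}$$
Indeed, let $\Sigma'$ be an independent copy and put $\Sigma_x=\bar\Sigma+x(\Sigma-\bar\Sigma)$. For $x\in[0,1]$,
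$$\tfrac d{dx}\mathbb E\varphi(\Sigma_x)=\tfrac12\mathbb E\operatorname{tr}\{(\nabla\varphi(\Sigma_x)-\nabla\varphi(\Sigma'_x))(\Sigma-\Sigma')\}\le0.$$

*Step 4: the upper bound.* Fix $T_0\succeq0$, $0\prec\Sigma_0\preceq I$ and $\kappa\in(0,1)$. Let $\bar i$ and $\bar\Sigma$ be the averages of $i_N$ and $\Sigma_N$ at $(t,T+sI)$ over $s\in[0,\kappa]$. By (4) and (6), $\partial_t\bar i\le\varphi(\bar\Sigma)+o(1)$ locally uniformly. Write
$$\varphi(\Sigma)=\varphi(\Sigma_0)+\tfrac12\operatorname{tr}R(\Sigma)(\Sigma-\Sigma_0),\qquad R(\Sigma)=2\int_0^1\nabla\varphi(\Sigma_0+x(\Sigma-\Sigma_0))\,dx\succeq0.$$
By Peano's theorem, we can solve $T'=-R(\bar\Sigma(t,T))$ backward from $T(\delta)=T_0$. The solution stays bounded and positive semidefinite. Along it,
$$\tfrac d{dt}\bar i\le\varphi(\Sigma_0)+\tfrac12\operatorname{tr}T'\Sigma_0+o(1).$$
Integrate, and bound the initial value by (3) evaluated at $\Sigma_0$. This gives
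$$i_N(\delta,T_0)\le\Psi_P(\Sigma_0)+\tfrac12\operatorname{tr}T_0\Sigma_0+O(\kappa)+o(1).$$

*Step 5: the lower bound.* Now put $\Sigma^\kappa=(1-\kappa)\Sigma_N+\kappa I$ and $R=(\Sigma^\kappa)^{-1}-I\succeq0$. Solve $T'=(T_0-R)/\delta$ backward from $T(\delta)=T_0+X$, where $X$ is uniform on $\{0\prec X\prec\kappa I\}$. The solution
$$T(t)=X+(t/\delta)T_0+\delta^{-1}\int_t^\delta R$$
stays in a bounded part of the open cone.

The differentials of $T\mapsto\Sigma_N$ and $\Sigma_N\mapsto R$ are both self-adjoint and negative semidefinite. So their composition has nonnegative trace. By Liouville's formula, the injective map $X\mapsto T(t)$ has Jacobian at least one. Hence $T(t)$ has a density bounded independently of $N$, and (4) with Fubini's theorem gives $\mathbb E\int_0^\delta\Delta_N(t,T(t))\,dt\to0$.

Integrating along the path, and using (3) and the concavity of $\log\det$, we obtain
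$$\mathbb E\,i_N(\delta,T_0+X)\ge\frac1\delta\,\mathbb E\int_0^\delta\Big\{\delta\varphi(\Sigma_N)+\tfrac12\operatorname{tr}(T_0-R)\Sigma_N+\tfrac12\log\det(I+R)\Big\}dt-o(1).$$
Here $\frac12\log\det(I+R)=D(\Sigma^\kappa)+\frac12\operatorname{tr}R\Sigma^\kappa$, and $\Sigma^\kappa\succeq\Sigma_N$. So the integrand is at least $i_P(T_0)-O(\kappa)-o(1)$. Let $N\to\infty$ and then $\kappa\to0$. ∎

We will use the following consequence of the formula for $i_P$:
$$\frac2r\{i_P(re_1e_1^\top)-i_P(0)\}\le e(P),\quad\text{with convergence to }e(P)\text{ as }r\downarrow0.\tag{7}$$
The inequality follows by inserting a minimizer of $\Psi_P$. Conversely, the left side is at least $\Sigma_{11}$ for any minimizer $\Sigma$ at $re_1e_1^\top$, and limit points of these minimizers minimize $\Psi_P$.

### A.3 Proof of Proposition 5

*Step 1: constants and procedure.* Put $r=\beta/2$ and $\omega=\gamma r\zeta/(96\rho)$. Make the following choices in order.

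- Let $Y_0\mid G_1\sim\mathcal N(\sqrt\rho\,G_1,\tau^2)$. Choose a finite partition $\mathcal Y$ of $\mathbb R$ into nondegenerate intervals with $I(G_1;Y_0\mid\bar Y_0)\le\omega$. A bar denotes the cell containing a label.
- Choose $\kappa<1/4$ with $3\kappa\log(|\mathcal Y|/\kappa)\le\omega$ and $h(2\kappa)+2\kappa\log|\mathcal Y|\le\omega$.
- Choose a polynomial $\sum_{l\le m}\pi_lx^l$ within $\omega$ of $\log x$ on $[\kappa/|\mathcal Y|,1]$.
- Choose $\xi>0$ with $\xi\,|\mathcal Y|^{1/2}\sum_l|\pi_l|\le\omega$.

None of these choices depends on a number of indices.

Fix a sequence of smooth channels on $\mathcal Y$ with probabilities at least $\kappa/|\mathcal Y|$. Choose it so that, for every $k$, it is dense in Gaussian $L^1$ among the $k$-index channels with this lower bound.

For each of the first $N$ channels that has $k\le N$, repeat the following $\lfloor e^{\beta N}/N\rfloor$ times. Draw $s$ uniformly from $[0,r]$ and $x\sim\mathcal N(0,sI_N)$. Return $\sqrt\rho$ times the mean of $Be_1$ under the probability measure proportional to
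$$\prod_iP(\bar y_i\mid B^\top z_i)\,e^{\sqrt N\,x\cdot Be_1}\,dB .$$

It suffices to show that every subsequence of problems has a further subsequence along which this succeeds w.h.p.

*Step 2: finding the indices.* Let $b=a_N/|a_N|$, and let $p(z)\in\mathbb R^{\mathcal Y}$ be the true conditional law of $\bar y$. Define the energy of a subspace $E$ as $\mathbb E\,|\mathbb E[p(z)\mid z_E]|^2\in[0,1]$, where $z_E$ is the projection of $z$ on $E$. Let $\mathsf e(k)$ be the supremum of the energy over subspaces of dimension at most $k$ that contain $b$.

Since $\mathsf e$ is nondecreasing, some $k=(m+1)^j$ with $j\le2/\xi^2$ has $\mathsf e((m+1)k)-\mathsf e(k)\le\xi^2/2$. Choose an $N\times k$ frame $U$ with first column $b$ whose span has energy at least $\mathsf e(k)-\xi^2/2$. Put $p_N(g)=\mathbb E[p(z)\mid U^\top z=g]$. By Pythagoras' theorem,
$$\mathbb E\,\big|\mathbb E[p(z)\mid z_E]-p_N(U^\top z)\big|^2\le\xi^2\quad\text{if }E\supseteq\operatorname{span}U\text{ and }\dim E\le(m+1)k.\tag{8}$$

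Pass to a subsequence on which $k$ is constant and $p_N$ converges weakly in Gaussian $L^2$ to a channel $p_\infty$. Pointwise lower bounds pass to weak limits. So for some kernel $\bar S$,
$$p_\infty(y\mid g)=(1-\eta)\,\mathcal N(\sqrt\rho\,g_1,\tau^2)(y)+\eta\,\bar S(y\mid g),\qquad y\in\mathcal Y.$$
Define the real-valued channel
$$P^\circ(\cdot\mid g)=(1-\eta)\,\mathcal N(\sqrt\rho\,g_1,\tau^2)+\eta\sum_y\bar S(y\mid g)\operatorname{law}(Y_0\mid\bar Y_0=y).$$
Its quantization is $p_\infty$. Compare its law inside each cell with $\operatorname{law}(Y_0\mid\bar Y_0=y)$. Convexity of relative entropy gives $I(G;Y\mid\bar Y)\le(1-\eta)I(G_1;Y_0\mid\bar Y_0)\le\omega$. Thus $P^\circ$ has finite information, is $\rho$-admissible, and is $\omega$-close to $p_\infty$.

Mix $p_\infty$ with a fraction $\kappa$ of the uniform law. By density, our sequence contains a channel $P$ with $\mathbb E\sum_y|P(y\mid G)-p_\infty(y\mid G)|\le3\kappa$. By (T3), $P$ is $2\omega$-close to $P^\circ$.

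*Step 3: comparing free energies.* Use (T2) with this $P$ and $U$, with $T=0$ and $\theta=e_1$. Replace the true quantized samples, one at a time, by samples with labels drawn from $P(\cdot\mid U^\top z)$. One replacement changes $\mathbb EF_s$ by the absolute amount
$$\Big|\mathbb E\sum_y\{p(y\mid z)-P(y\mid U^\top z)\}\,\log\langle P(y\mid B^\top z)\rangle\Big|,$$
where $\langle\cdot\rangle$ omits that sample and is independent of $z$.

Replacing $P(y\mid U^\top z)$ by $p_\infty(y\mid U^\top z)$ costs at most $\omega$. Replacing the logarithm by the polynomial costs at most $2\omega$. The $l$-th monomial is an average of terms
$$\mathbb E_z\sum_y\{p(y\mid z)-p_\infty(y\mid U^\top z)\}\prod_{j\le l}P(y\mid B^{j\top}z),$$
with $B^1,\dots,B^l$ independent of $z$. The product depends only on $z_E$, for $E=\operatorname{span}(U,B^1,\dots,B^l)$. So by (8), replacing $p(z)$ by $p_N(U^\top z)$ costs at most $\xi|\mathcal Y|^{1/2}$.

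What remains is the inner product of $p_N-p_\infty$ with $g\mapsto\mathbb E[\prod_jP(y\mid B^{j\top}z)\mid U^\top z=g]$. These functions are bounded and Lipschitz, uniformly in $N$ and the frames. They therefore lie in a compact subset of $L^2$, and the inner product tends to zero uniformly.

Altogether, the replacements change each of $\mathbb EF_0$ and $\mathbb EF_r$ by at most $n(4\omega+o(1))$.

*Step 4: the error.* After all replacements, rotation invariance lets us compute expectations in the index model of $P$. By (T1), Proposition 4, and (7) applied to $P^\circ$, the expectation of (2) there is at most $r\,e(P^\circ)+8\omega/\gamma+o(1)$. By Step 3 and (2), on the true data
$$\mathbb E\,\frac\rho r\int_0^r|b-\hat b_s|^2ds\le\rho\,e(P^\circ)+\frac{24\rho\omega}{\gamma r}+o(1)\le V_\rho+\frac\zeta4+o(1).$$
By (T2), this time average is at most $V_\rho+\zeta/3$ w.h.p.

Markov's inequality now gives a constant $p_0>0$ such that, w.h.p. over the data,
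$$\mathbb P\big(\rho|b-\hat b_s|^2\le V_\rho+\zeta/2\ \big|\ \mathcal D\big)\ge p_0 .$$
Here $s$ is uniform and $X_s\sim\mathcal N(\sqrt Nsb,sI)$. The procedure uses $x\sim\mathcal N(0,sI)$ in place of $X_s$, which is a shift of squared Mahalanobis length at most $Nr$. By (T4), each repetition with the channel $P$ succeeds with conditional probability at least $p_0^2e^{-\beta N/2}$. So one of them succeeds w.h.p. Since $|\sqrt\rho\,b-a_N|\to0$, the proof is complete. ∎

### A.4 Proof of Lemma 6

Take distinct candidates $a',a''$ with squared errors $d',d''$. Put $\ell=|a'-a''|$, $v=(a'-a'')/\ell$ and $\theta=v\cdot(a-a'')$. Then $d'-d''=\ell^2-2\ell\theta$.

Choose $K$ with $(1-\eta)(2\Phi(K)-1)>1/2$, and let $t=3K/\zeta$. Let $\hat\theta$ be a median of $(y-z\cdot a'')/(z\cdot v)$ over the samples with $|z\cdot v|\ge t$.

For an uncontaminated sample, this ratio equals $\theta+\xi/(z\cdot v)$. Here $\xi$ is centered Gaussian, independent of $z\cdot v$, with variance at most $\tau^2+d''$. By Hoeffding's inequality, a strict majority of the retained ratios lie within $K\sqrt{\tau^2+d''}/t$ of $\theta$, except with probability $e^{-3cm}$ for some $c=c(\zeta,\eta)$.

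Put $\hat\Delta(a',a'')=\ell^2-2\ell\hat\theta$ and $\hat\Delta(a',a')=0$. Since $\ell^2\le2(d'+d'')$, a union bound shows that, with probability at least $1-e^{-cm}$, all pairs satisfy
$$|\hat\Delta(a',a'')-(d'-d'')|\le\zeta(\tau^2+d'+d'').$$
Choose $\hat a$ to minimize the score $\max_{a''}\hat\Delta(\hat a,a'')$. The best candidate, with squared error $d_*$, has score at most $2\zeta d_*+\zeta\tau^2$. The score of $\hat a$ is at least $(1-\zeta)|\hat a-a|^2-(1+\zeta)d_*-\zeta\tau^2$. Comparing these proves the lemma. ∎

### A.5 Proof of Lemma 7

Choose $p$ and $K$ with $\gamma<p<(1-\eta)(2\Phi(K/\tau)-1)$, and put $\ell=\lceil pn\rceil$. Call $v$ a *vertex* if $y_i-z_i\cdot v=\pm K$ for some $N$ indices, and $|y_i-z_i\cdot v|\le K$ for at least $\ell$ indices. Let $f(v)=\mathbb P(|y-z\cdot v|\le K)$.

There are at most $3^n$ choices of $N$ indices and signs. Each almost surely determines a point that is independent of the other samples. So the probability that some vertex has $f(v)<c_0$ is at most $3^n2^nc_0^{\ell-N}$. This tends to zero for a small constant $c_0$.

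The events defining $f(v)$ and $f(v')$ intersect with probability at most
$$\mathbb P(|z\cdot(v-v')|\le2K)\le2K/|v-v'|.$$
Put $J=\lceil2/c_0\rceil$ and $R_1=2J^2K$. By Bonferroni's inequality, $\{f\ge c_0\}$ contains no $J$ points at mutual distances at least $R_1$. The procedure returns a maximal $R_1$-separated set of vertices, cut to $J$ points if necessary.

It remains to find a vertex near $a$. W.h.p. there is a set $\mathcal I$ of $\ell$ indices with $|y_i-z_i\cdot a|\le K$. Let $v$ be an extreme point of the polytope $\{v:|y_i-z_i\cdot v|\le K,\ i\in\mathcal I\}$. It is a vertex, and $v-a$ belongs to $\{u:|z_i\cdot u|\le2K,\ i\in\mathcal I\}$.

Apply the same union bound with zero labels and with $2K$ in place of $K$. W.h.p., simultaneously for all $\mathcal I$, every extreme point $u$ of the last polytope has $\mathbb P(|z\cdot u|\le2K)\ge c_0$. Hence $|u|\le2K/c_0$, and we may take $R_0=R_1+2K/c_0$. ∎

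### A.6 Proof of Theorems 2 and 3

For a region $\mathcal C$, let $\operatorname{cvg}(a)$ be the conditional probability, given the data, that it contains an uncontaminated test label generated with weights $a$. A very diffuse $\tilde S$ misses any region of bounded measure with probability close to one. So the lower coverage equals $(1-\eta)\inf\mathbb E\operatorname{cvg}(a)$. For the interval $\tilde z\cdot\hat a\pm w$, we have $\operatorname{cvg}(a)=c_w(|\hat a-a|^2)$.

**Upper bounds.** We construct an estimator such that, w.h.p. and uniformly in $S$,
$$|\hat a-a|^2\le\begin{cases}V_\rho+o(1)&\text{uniformly over }\big||a|^2-\rho\big|\le N^{-1/3},\\ V_\infty+o(1)&\text{uniformly over }a\in\mathbb R^N.\end{cases}\tag{9}$$
This gives attainment in both theorems. By a diagonal argument, it suffices to reach any fixed accuracy along arbitrary sequences $(a,S)$.

Fix $\zeta$, let $c$ be as in Lemma 6, take a small $s>0$, and put $\beta=cs/(8\gamma)$. Hold out the last $\lfloor sn\rfloor$ samples. Split $\mathbb R^N=E_1\oplus E_2$ orthogonally and uniformly at random, with $\dim E_2=\lfloor sN\rfloor$. Superscripts denote the two components. The remaining samples and the features in $E_1$ still have aspect ratio $\gamma$.

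*A subroutine.* Given a center $u$ and parameters $\rho',\nu$, put $\lambda^2=1+\nu/\tau^2$. Apply Proposition 5, with $\rho'$, to the remaining pairs $(z_i^{(1)},(y_i-z_i\cdot u)/\lambda)$. Return $u+\lambda a'$ for each output $a'\in E_1$.

Suppose that, for fixed $a$, the center $u$ is independent of the data, and that in probability
$$|(a-u)^{(1)}|^2\to\lambda^2\rho',\qquad|(a-u)^{(2)}|^2\to\nu.\tag{10}$$
The omitted features add independent Gaussian noise to the uncontaminated labels. After division by $\lambda$, the total noise variance tends to $\tau^2$. So Proposition 5 applies, and w.h.p. some returned vector has squared error at most
$$\lambda^2(V_{\rho'}+\zeta)+2\nu.\tag{11}$$

*The first line of (9).* Take $\rho'=\rho$ and $\nu=s\rho$. Let $u$ be a centered isotropic Gaussian vector in $E_1$ with $\mathbb E|u|^2=(\lambda^2-1+s)\rho$. Then (10) holds.

*The second line of (9).* We may assume $\gamma<1-\eta$, by Theorem 8(1), whose proof uses only Definition 1. Fix $s_0>0$ with $\gamma/(1-s_0)<1-\eta$, and apply Lemma 7 to the first $\lfloor(1-s_0)n\rfloor$ samples. Then $J$ and $R_0$ do not depend on $s<s_0$. W.h.p. some returned $a_0$ satisfies $|a-a_0|\le R_0$ and $|(a-a_0)^{(2)}|^2\le2sR_0^2$.

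Take $\rho'=R_0^2/\beta$ and $\nu=2s^2R_0^2/\beta=16\gamma sR_0^2/c$. Let $\xi$ be centered Gaussian with independent isotropic components, $\mathbb E|\xi^{(1)}|^2=\lambda^2\rho'$ and $\mathbb E|\xi^{(2)}|^2=\nu$.

The ideal center $u=a+\xi$ satisfies (10). So, w.h.p. over the data and the splitting, it achieves (11) with conditional probability at least $1/2$. The available center $a_0+\xi$ differs from it by a shift of squared Mahalanobis length at most
$$NR_0^2/\rho'+2s^2NR_0^2/\nu=2\beta N .$$
By (T4), it achieves (11) with conditional probability at least $e^{-2\beta N}/4$. Run the subroutine with $\lceil e^{3\beta N}\rceil$ independent such centers for each $a_0$. One run succeeds w.h.p.

*Selection.* The two constructions return $O(e^{4\beta N})$ vectors in total, while Lemma 6 allows $e^{(8+o(1))\beta N}$. Apply it to the held-out samples. In both constructions $\nu\to0$ as $s\to0$, and $V_{\rho'}\le V_\infty$. Taking $\zeta$ small and then $s$ small proves (9).

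**Lower bounds.** Fix $0<t<V_\rho$ and a $\rho$-admissible $P$. Consider its index model, with $b=Be_1$ and $a=\sqrt\rho\,b$. Include all randomization in $\mathcal D$. For an arbitrary estimator or region, let $\mathcal E$ be the event
$$\{|\hat a-a|^2\le V_\rho-t\}\qquad\text{or}\qquad\{\operatorname{cvg}(a)\ge c_w(V_\rho-t)\},$$
respectively. We claim that
$$\limsup\mathbb P(\mathcal E)\le\{V_\rho-\rho\,e(P)\}/t.\tag{12}$$

Let $X_s=\sqrt Nsb+W_s$. Let $\check b_s$ be the posterior mean of $b$ given $(\mathcal D,\mathbf 1_{\mathcal E},X_s)$, and let $v_s=\rho(1-|\check b_s|^2)$ be the total posterior variance of $a$. Conditioning on $\mathbf 1_{\mathcal E}$ lowers $I(b;X_r\mid\mathcal D)$ by at most $\log2$. So (T1) and Proposition 4 give
$$\liminf\frac1r\int_0^r\mathbb Ev_s\,ds\ge\frac{2\rho}r\{i_P(re_1e_1^\top)-i_P(0)\}.\tag{13}$$

On $\mathcal E^c$, compare the posterior mean with the estimator in (9), projected onto the ball of radius $\sqrt\rho$. This gives
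$$\mathbb E[v_s\mathbf 1_{\mathcal E^c}]\le V_\rho\,\mathbb P(\mathcal E^c)+o(1).$$
On $\mathcal E$, in the case of an estimator, comparison with $\hat a$ gives $v_s\le V_\rho-t$.

For a region, compare the posterior predictive density of an uncontaminated label with the density of $\mathcal N(\sqrt\rho\,\tilde z\cdot\check b_s,\tau^2+v_s)$. Their squared $L^2$ distance, averaged over $\tilde z$, is given by (5) with $k=1$ and
$$\mathcal K(x)=\{4\pi(\tau^2+\rho(1-x))\}^{-1/2}.$$
By (T1), its expectation tends to zero on average over $s$. Since the region has measure at most $2w$, Cauchy–Schwarz bounds the posterior mean of $\operatorname{cvg}(a)$ by $c_w(v_s)+o_{\mathbb P}(1)$. On $\mathcal E$, that posterior mean is at least $c_w(V_\rho-t)$. As $c_w$ is strictly decreasing, $v_s\le V_\rho-t+o_{\mathbb P}(1)$ on $\mathcal E$, for $s$ uniform on $[0,r]$.

In both cases, the average in (13) is at most $V_\rho-t\,\mathbb P(\mathcal E)+o(1)$. Letting $r\downarrow0$ and using (7) proves (12). The sequence of procedures was arbitrary. So by letting $P=P_N$ approach the supremum slowly, we obtain $\mathbb P(\mathcal E)\to0$ uniformly over procedures.

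To pass to the Gaussian prior, write $a=\chi b$, with $\chi=|a|$ independent of $B$, and keep the contaminating part of $P_N$. By convexity, the relative entropy of the new law of $(B,\mathcal D)$ with respect to the old one is at most
$$n\,\mathbb E(\chi-\sqrt\rho)^2/(2\tau^2)=O(1).$$
Hence $\mathcal E$ still has vanishing probability. Moreover $|\chi b-\sqrt\rho\,b|\to0$ in probability, and $\operatorname{cvg}$ is uniformly Lipschitz. Since $t$ is arbitrary, the baseline component forces loss at least $L(V_\rho)-o(1)$ and uncontaminated coverage at most $c_w(V_\rho)+o(1)$.

Finally, take $\Pi$ uniform on a sphere of radius $\sqrt{\rho'}$, and use the corresponding channels there. That sphere is null for the baseline prior, so the two contaminations define a single kernel. The frame $B$ can be obtained by orthonormalizing $a$ together with independent Gaussian vectors. The supremum over $S$ dominates the average over these vectors. Letting $V_{\rho'}\to V_\infty$ completes both proofs. ∎

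### A.7 Proof of Theorem 8

We start with a constraint on minimizers. Let $P$ be $\rho$-admissible, let $\Sigma$ minimize $\Psi_P$, and put $v=\rho\Sigma_{11}$ and $M=M_\Sigma$. For $q\in(0,1)$, observe $\sqrt\rho\,(G-M)_1$ in independent Gaussian noise, and let $U$ be its conditional mean. Choose the noise level so that $\operatorname{Var}U=qv$.

The conditional covariance of $G$ given $(M,U)$ is $\Sigma'=\Sigma-q\Sigma e_1e_1^\top\Sigma/\Sigma_{11}$. It has smaller trace than $\Sigma$, and $\det\Sigma'=(1-q)\det\Sigma$. Also $\varphi_P(\Sigma)-\varphi_P(\Sigma')=I(U;Y\mid M)$, and $U$ is independent of $M$. With $Y'=Y-\sqrt\rho\,M_1$, the inequality $\Psi_P(\Sigma)\le\Psi_P(\Sigma')$ and admissibility give
$$I(U;Y')\le\frac\gamma2\log\frac1{1-q},\qquad\operatorname{law}(Y'\mid U)\ge(1-\eta)\,\mathcal N\big(U,\tau^2+(1-q)v\big).\tag{14}$$

**Part 1.** Conditioning on whether the label is contaminated gives
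$$I(U;Y')\ge\frac{1-\eta}2\log\frac{\tau^2+v}{\tau^2+(1-q)v}-\log2 .$$
If $v>\tau^2$, take $1-q=\tau^2/v$. Then (14) yields $(1-\eta-\gamma)\log(v/\tau^2)\le3\log2$, which is the upper bound.

For the lower bound, take $k=1$ and set contaminated labels to zero. Then $\varphi_P(\Sigma)=\frac{1-\eta}2\log(1+\rho\Sigma/\tau^2)$, and $v$ is the unique root of
$$(1-\eta)\,v/(\tau^2+v)=\gamma(1-v/\rho).$$
As $\rho\to\infty$, this root tends to $\tau^2\gamma/(1-\eta-\gamma)$ if $\gamma<1-\eta$, and to infinity otherwise.

**Part 2.** Put $t_*=\tau\sqrt{\pi/2}\;\eta/(1-\eta)$. The claimed limit is $t_*^2/2$.

For the upper bound, take $\gamma_j\to0$ and any admissible channels, with any signal strengths. Their values $v_j$ are bounded, by part 1. Pass to a subsequence with $v_j\to v_*$ and $v_j\log(1/\gamma_j)\to\ell\in[0,\infty]$. We may assume $\ell>0$. Fix $q\in(0,1)$ and $t>0$ with $t^2<2q\ell$, and put $\sigma^2=\tau^2+(1-q)v_*$.

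Every fixed interval $\mathcal I\subset[-t,t]$ of positive length has $\mathbb P(U\in\mathcal I)/\gamma_j\to\infty$. By (14) and Pinsker's inequality, the total variation distance between $\operatorname{law}(Y'\mid U\in\mathcal I)$ and $\operatorname{law}(Y')$ tends to zero.

Partition $[-t,t]$ into short intervals $\mathcal I_l$. Extend the two outer ones to half-lines, to obtain a partition $(\mathcal I'_l)$ of $\mathbb R$. Then
$$1=\sum_l\mathbb P(Y'\in\mathcal I'_l)\ge(1-\eta)\sum_l\inf_{x\in\mathcal I_l}\mathcal N(x,\sigma^2)(\mathcal I'_l)-o(1).$$
Refining the partition gives $1\ge(1-\eta)\{1+2t/(\sigma\sqrt{2\pi})\}$, that is, $t\le t_*\sigma/\tau$. Hence $\ell$ is finite, so $v_*=0$ and $\sigma=\tau$. Letting $t^2\to2q\ell$ and $q\to1$ gives $\ell\le t_*^2/2$.

For the lower bound, note that $V_\rho$ is nondecreasing in $\rho$. Indeed, one can add an independent Gaussian vector $u$ to $a$ by adding $z_i\cdot u$ to the labels, and then compare (9) with the lower bound of A.6. So it suffices to treat $\rho=(1-\zeta)t_*^2/\{2\log(1/\gamma)\}$ for fixed $\zeta\in(0,1)$.

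We match many Gaussians at once, as Diakonikolas et al. (2026) do. Let $\mu$ be $1-\eta$ times the pointwise supremum of the densities of $\mathcal N(x,\tau^2)$ over $|x|\le t_*$. By the choice of $t_*$, it is a probability density. With $x=\sqrt\rho\,g$, define an admissible one-index channel by
$$P(\cdot\mid g)=\begin{cases}\mu&\text{if }|x|\le t_*,\\(1-\eta)\,\mathcal N(x,\tau^2)+\eta\mu&\text{otherwise.}\end{cases}$$
Since $\mu\ge\frac12\mathcal N(0,\tau^2)$,
$$I(G;Y)\le\mathbb E\Big[\Big(\frac{\rho G^2}{2\tau^2}+\log2\Big)\mathbf 1\{\sqrt\rho\,|G|>t_*\}\Big]=o(\gamma).$$
Every minimizer therefore has $D(\Sigma)\le\Psi_P(1)\to0$, so $e(P)\to1$. Let $\zeta\to0$.

**Part 3.** Put $\varrho=\sqrt{\rho/(\rho+\tau^2)}$. The condition $\rho/\tau^2\le\eta^2/(1-2\eta)$ is equivalent to $(1-\eta)\varrho\le\eta$.

Suppose it holds. Take $k=1$, and scale the labels so that uncontaminated ones have unit variance. With probability $(1-\eta)\varrho/\eta$, let a contaminated label be $-\operatorname{sign}(G)$ times an independent variable with density $ye^{-y^2/2}$ on $(0,\infty)$. Otherwise let it be zero.

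The uncontaminated and contaminated contributions to $\mathbb E[G;\,Y\in dy]$ are $\pm(1-\eta)\varrho\,y\,\Phi'(y)\,dy$. They cancel, so $\mathbb E[G\mid Y]=0$. By joint convexity, the $\chi^2$-information between $G$ and $Y$ is at most $1+\rho/\tau^2$.

In the Hermite expansion of this $\chi^2$-information, passing from $G$ to $M_\Sigma$ multiplies the term of degree $j$ by $(1-\Sigma)^j$. The term of degree one vanishes. Hence
$$I(M_\Sigma;Y)\le(1-\Sigma)^2(1+\rho/\tau^2).$$
Now $\Psi_P(\Sigma)-\Psi_P(1)=D(\Sigma)-I(M_\Sigma;Y)/\gamma$, and $D(\Sigma)\ge(1-\Sigma)^2/4$. So $\Sigma=1$ is the unique minimizer when $\gamma>4(1+\rho/\tau^2)$, and $V_\rho=\rho$.

Suppose instead that $c=\sqrt{2/\pi}\,\{(1-\eta)\varrho-\eta\}>0$. Let $\hat m=n^{-1}\sum_i\operatorname{sign}(y_i)z_i$. For $|a|^2=\rho$ and every $S$, we have $\mathbb E\,a\cdot\hat m\ge c\sqrt\rho$ and $\mathbb E|\hat m|^2\le1+N/n$. So the estimator $c\sqrt\rho\,\hat m/(1+\gamma)$ has mean squared error at most $\rho\{1-c^2/(1+\gamma)\}+o(1)$. The lower bound of A.6 then gives $V_\rho<\rho$. ∎
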